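# Streaming Data Collection with Pure Local Differential Privacy: Online Mechanisms with Asymptotically Optimal Variance in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under local differential privacy (LDP), a user randomizes her data before the aggregator sees them. We consider a stream of $l$ vectors in $\mathbb R^d$, each of norm at most $1/2$, whose consecutive items differ by at most $C<1/2$. The correlated Gaussian mechanism (CGM) of Bao, Yang, Xiao and Ding releases unbiased estimates of such a stream online under $(\epsilon,\delta)$-LDP.

We give two online, unbiased mechanisms that satisfy *pure* $\epsilon$-LDP when $l$ is known. The first has an exact error formula for all parameters. At $\epsilon=1$, its error on every item is more than 8 times smaller than that of CGM at $(1,10^{-5})$. The second improves the order of the error for large budgets. Suppose that $Cl=\Omega(1)$, $Cdl\gg\ln(2l)$ and $\epsilon=o((dl)^{3/2})$. We prove that the better of the two is then optimal up to a constant factor among all unbiased $\epsilon$-LDP mechanisms, including those that see the entire stream in advance. If also $d\gg\ln(2l)$, its worst-item error is optimal up to a factor $1+o(1)$, and we determine the optimum explicitly. The lower bounds extend to sufficiently small $\delta>0$.

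## 1 INTRODUCTION

Local differential privacy allows an untrusted aggregator to learn population statistics from randomized reports. In applications such as telemetry, users report repeatedly, and one privacy budget has to protect a whole stream. Each report should be produced as soon as its item arrives. It should also be unbiased, so that errors average out over the population.

Bao, Yang, Xiao and Ding [4] showed how to exploit a public bound $C$ on the change between consecutive items. Their main theorem states that CGM satisfies $(\epsilon,\delta)$-LDP and has, on item $i$, the expected squared error

$$\frac{4C-4C^2}{1-(1-2C)^{2i}}\cdot\frac{dl}{\mu^2},\tag{1}$$

where $\mu=\mu(\epsilon,\delta)$ is the largest sensitivity-to-noise ratio permitted for the Gaussian mechanism. They name pure $\epsilon$-LDP as a future direction.

Later work on private mean estimation does not settle this problem. The exactly optimal randomizer of Asi, Feldman and Talwar [1] is for the Euclidean sphere. Nikolov and Tang [15] treat general domains, but do not obtain sharp constants or the behavior at large $\epsilon$. In both works, the local randomizer receives the whole input at once.

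This paper makes three contributions. They are stated through an explicit number $m=m(\epsilon)$ with $m^2=\Theta(\min\{\epsilon,\epsilon^2\})$.

**Pure privacy with smaller error.** For all parameters, an online, unbiased $\epsilon$-LDP mechanism has error exactly

$$\frac{d\,\bigl(1+2C\sqrt{1-C^2}\,(l-1)\bigr)}{4m^2}$$

on every item. The ratio of (1) to this value is at least $4m^2/\mu^2$, which is about $8.8$ at $(\epsilon,\delta)=(1,10^{-5})$.

**A better rate for large budgets.** For $\epsilon\ge1$ and $\delta\le1/4$, the error (1) is $\Omega(Cdl/\epsilon)$. Suppose that $Cl=\Omega(1)$ and $Cdl\gg\ln(2l)$. Our second mechanism then has error $O((Cdl/\epsilon)^2)$ for $Cdl\le\epsilon\le dl$, and $O(C^2e^{-2\epsilon/(dl)})$ for $dl\le\epsilon=o((dl)^{3/2})$.

**Matching lower bounds.** Under these assumptions, no unbiased $\epsilon$-LDP mechanism improves on the better of our two by more than a constant factor, even offline. When $d\gg\ln(2l)$, the leading constant of the worst-item error is optimal as well. If in addition $Cl\to\infty$ and $\epsilon=O(dl)$, the optimum for the time-averaged objective of [4], over unbiased mechanisms, is

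$$\frac{1+o(1)}8\left(\sqrt{1+\frac{4C^2(1-C^2)}{\sinh^2\!\bigl(m^2/(2dl)\bigr)}}-1\right).\tag{2}$$

Section 2 gives background, and Section 3 states the problem. Section 4 describes the mechanisms, and Section 5 contains the main results and their proofs. Section 6 compares the guarantees with CGM, Section 7 discusses earlier work, and Section 8 concludes.

## 2 PRELIMINARIES

### 2.1 Local Differential Privacy

**Definition 2.1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-LDP* if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$ for all inputs $x,x'$ and all measurable $O$. It is *$\epsilon$-LDP* if this holds with $\delta=0$.

Both properties are preserved when the output is post-processed, and when the input is first passed through a fixed map. Throughout, $\epsilon>0$.

### 2.2 The PrivUnitG Distribution

Let $\xi\sim\mathcal N(0,1)$ have density $\phi$. Define $m=m(\epsilon)$ as the unique positive solution of

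$$m=(e^\epsilon-1)\,\mathbb E(\xi-m)_+ .\tag{3}$$

Let $f(u)=c_f$ for $u\le m$ and $f(u)=c_fe^\epsilon$ for $u>m$, with $c_f$ chosen so that $\mathbb Ef(\xi)=1$. The PrivUnitG randomizer [1] uses a density of the form $f\phi$ in the direction of its input.

**Lemma 2.2.** *The density $f\phi$ has mean $m$ and variance $1$. Moreover,*

$$m\ge\sqrt{2/\pi}\,\tanh(\epsilon/2),\qquad 0\le\epsilon-m^2/2\le\ln14+3\ln(1+m),$$

*and $m^2=\Theta(\min\{\epsilon,\epsilon^2\})$.*

*Proof.* Put $A=e^\epsilon-1$. Since $\mathbb E(\xi-m)_+=\phi(m)-m\Pr[\xi>m]$, Eq. (3) says that $m=c_fA\phi(m)$. The first two moments of $f\phi$ are therefore $c_fA\phi(m)=m$ and $1+c_fAm\phi(m)=1+m^2$.

Next, $\phi(0)-m/2\le\mathbb E(\xi-m)_+\le\phi(0)$. This gives the first inequality, and also $m\le A\phi(0)$. Jensen's inequality and $f\le e^\epsilon$ give $e^{m^2}\le\mathbb E[f(\xi)e^{m\xi}]\le e^{\epsilon+m^2/2}$. Finally, restricting the following integral to $u\le1/(1+m)$ yields

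$$\mathbb E(\xi-m)_+=\phi(m)\int_0^\infty ue^{-mu-u^2/2}\,du\ge\frac{\phi(m)}{2e(1+m)^2}.$$

Hence $e^\epsilon\le14(1+m)^3e^{m^2/2}$. These bounds together give the order of $m^2$. ∎

### 2.3 Autoregressive Covariances

A $t\times t$ matrix $A$ acts on $(\mathbb R^d)^t$ as $A\otimes I_d$. We use this convention for quadratic forms, for the law $\mathcal N(0,A)$ and for its density $\phi_A$. Traces and determinants refer to the $t\times t$ matrix.

For $0<\rho<1$, let $\Gamma_\rho=(\rho^{|i-j|})_{i,j\le t}$. It is the covariance of the sequence $X_1=g_1$, $X_i=\rho X_{i-1}+\sqrt{1-\rho^2}\,g_i$, where the $g_i$ are independent standard Gaussians. Thus $\det\Gamma_\rho=(1-\rho^2)^{t-1}$, and

$$x^\top\Gamma_\rho^{-1}x=\|x_1\|^2+\sum_{i=2}^t\frac{\|x_i-\rho x_{i-1}\|^2}{1-\rho^2}.\tag{4}$$

Expanding the squares gives a second expression, with positive coefficients:

$$x^\top\Gamma_\rho^{-1}x=\frac{\rho}{1-\rho^2}\sum_{i=2}^t\|x_i-x_{i-1}\|^2+\frac{1-\rho}{1+\rho}\sum_{i=1}^t\|x_i\|^2+\frac{\rho}{1+\rho}\bigl(\|x_1\|^2+\|x_t\|^2\bigr).\tag{5}$$

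## 3 PROBLEM SETTING

### 3.1 Problem Definition

Users act independently, so we consider one user. Fix $0<C<1/2$ and a public length $l\ge1$. As in [4], the admissible streams form the set

$$K=\bigl\{x\in(\mathbb R^d)^l:\ \|x_i\|\le\tfrac12\ \text{ for all } i,\quad\|x_i-x_{i-1}\|\le C\ \text{ for } i\ge2\bigr\}.$$

A mechanism maps $x\in K$ to a random $x^*\in(\mathbb R^d)^l$. Privacy is required between any two streams in $K$. The mechanism is *online* if it outputs $x_i^*$ before reading $x_{i+1}$, and *unbiased* if $\mathbb Ex^*=x$ for every $x\in K$. Its worst-item and time-averaged errors are

$$\mathrm{Err}(\mathcal M)=\sup_{x\in K}\max_i\mathbb E\|x_i^*-x_i\|^2,\qquad\overline{\mathrm{Err}}(\mathcal M)=\sup_{x\in K}\frac1l\sum_i\mathbb E\|x_i^*-x_i\|^2 .$$

We use the notation

$$n=dl,\qquad\theta=2C\sqrt{1-C^2},\qquad k=d\bigl(1+\theta(l-1)\bigr),\qquad r=m^2/n .$$

Note that $C\le\theta\le2C$, that $1-\theta^2=(1-2C^2)^2$, and that $\max\{d,Cn\}\le k\le n$.

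### 3.2 Existing Solutions

Adding independent Gaussian noise to each item gives error $n/\mu^2$, with $\mu$ calibrated as in [3]. CGM reuses part of the previous noise and obtains (1). Neither satisfies pure LDP.

An offline alternative is to enclose $K$ in an ellipsoid, map it to the unit ball, and apply a randomizer for the ball [11, 15]. For streams, this leaves three questions: which ellipsoid to use, how to run the randomizer without knowing the future, and whether the result is optimal. We will see that it is not optimal once $\epsilon\gg k$, in the range of Theorem 5.2(a).

## 4 ONLINE MECHANISMS WITH PURE LDP

### 4.1 Rationale

On a unit vector $y$, PrivUnitG outputs a Gaussian vector whose inner product with $y$ has a modified distribution. This distribution does not depend on $y$. We can therefore draw the inner product before seeing any data, and then generate the coordinates one block at a time, conditionally on that value. The conditional law of a block depends on the unseen input only through its norm, which is already known.

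For large budgets we use a different principle. If all output laws are bounded by a multiple of one fixed law, then occasionally reporting a sample from that law gives pure LDP. We add autoregressive noise to the stream and monitor its likelihood ratio against a second autoregressive law. If the ratio becomes too large, we switch to the first mechanism. The switching rule is symmetric in the noise, so it creates no bias.

### 4.2 The Online Sampler in General Form

**Algorithm 1: Online PrivUnitG**

*Input:* $y_1,\dots,y_l\in\mathbb R^d$, arriving online, with $\sum_i\|y_i\|^2\le1$.

1. Draw $u_0$ from the density $f\phi$, and set $v_0=1$.
2. For $i=1,\dots,l$:
   - Set $v_i=v_{i-1}-\|y_i\|^2$. Draw fresh $g_i\sim\mathcal N(0,I_d)$ and $g_i'\sim\mathcal N(0,1)$.
   - Output $z_i=g_i+\dfrac{y_i}{v_{i-1}}\bigl(u_{i-1}-\langle y_i,g_i\rangle-\sqrt{v_i}\,g_i'\bigr)$. If $v_{i-1}=0$, output $z_i=g_i$ instead.
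   - Set $u_i=u_{i-1}-\langle y_i,z_i\rangle$.

**Lemma 4.1.** *Algorithm 1 is $\epsilon$-LDP. Its output has mean $my$ and identity covariance.*

*Proof.* Let $\bar y=(y_1,\dots,y_l,\sqrt{v_l})$, a unit vector in $\mathbb R^{n+1}$, and let $\zeta$ be standard Gaussian in that space. Condition on $\langle\bar y,\zeta\rangle=u_0$ and on $\zeta_j=z_j$ for $j<i$. The remaining constraint is that $\langle y_i,\zeta_i\rangle$ plus an independent $\mathcal N(0,v_i)$ variable equals $u_{i-1}$. So $\zeta_i$ has conditional mean $y_iu_{i-1}/v_{i-1}$ and conditional covariance $I_d-y_iy_i^\top/v_{i-1}$, and it is standard Gaussian if $v_{i-1}=0$. This is exactly the Gaussian law sampled in Step 2.

Consequently, $z$ is distributed as the first $n$ coordinates of $u_0\bar y+(I-\bar y\bar y^\top)\zeta$, with $u_0$ independent of $\zeta$. By Lemma 2.2, this vector has mean $m\bar y$ and identity covariance. Its density relative to the standard Gaussian law is $f(\langle\bar y,\cdot\rangle)$, which lies in $[c_f,c_fe^\epsilon]$ for every input. This proves privacy. ∎

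### 4.3 Applying the Sampler to Streaming Data

**Algorithm 2: Mechanism for small and moderate budgets**

1. Set $\rho=\sqrt{(1-\theta)/(1+\theta)}$ and $x_0=x_0^*=0$. Set $\sigma_1=\sqrt{k/(4d)}$ and $\sigma_i=\sigma_1\sqrt{1-\rho^2}$ for $i\ge2$.
2. For $i=1,\dots,l$:
   - Pass $y_i=(x_i-\rho x_{i-1})/\sigma_i$ to Algorithm 1, and receive $z_i$.
   - Output $x_i^*=\rho x_{i-1}^*+\sigma_iz_i/m$.

This value of $\rho$ satisfies

$$\frac{1-\rho^2}{1+\rho^2}=\theta,\qquad\frac{2\rho}{1+\rho^2}=1-2C^2.\tag{6}$$

### 4.4 A Mechanism for Large Budgets

For a parameter $s>0$, define

$$V(s)=\frac{\sqrt{1+s^{-2}}-1}{8},\qquad J(s)=\operatorname{arsinh}s+(l-1)\operatorname{arsinh}(\theta s).\tag{7}$$

The mechanism will have error close to $V(s)$ at a privacy cost close to $dJ(s)$. Write $V=V(s)$, $W=V+\frac14$, $R_0=\operatorname{arsinh}s$ and $R=\operatorname{arsinh}(\theta s)$. Set

$$a=\frac{1-2C^2}{4(W-e^{-2R}V)},\qquad b=e^{-2R}a,\qquad Q=\frac Wd\,\Gamma_a,\qquad\Sigma=\frac Vd\,\Gamma_b.\tag{8}$$

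Lemma 5.7 shows that $0<b<a<1$. For an input $x$ and a noise sequence $N$, put $L_0=0$ and

$$L_t(N)=\ln\frac{\phi_\Sigma(N_1,\dots,N_t)}{\phi_Q(x_1+N_1,\dots,x_t+N_t)},$$

using the $t\times t$ versions of the matrices.

**Algorithm 3: Mechanism for large budgets**

*Parameters:* $s>0$ and $p\in(0,1)$. Set $H=dJ(s)$ and $h=H+2\sqrt{H\ln(2l/p)}$.

1. Privately choose the *decoy mode* with probability $p$, and the *real mode* otherwise.
2. In the real mode:
   - Generate $N\sim\mathcal N(0,\Sigma)$ sequentially. Independently, run Algorithm 2 on $x$ with budget $1$, and call its outputs $F_i$.
   - Let $T$ be the first $t$ with $\max\{L_t(N),L_t(-N)\}>h$, or $l+1$ if there is none.
   - Set $Y_i=x_i+N_i$ for $i<T$, and $Y_i=F_i$ for $i\ge T$.
3. In the decoy mode:
   - Draw $T$ uniformly from $\{1,\dots,l+1\}$.
   - For $i<T$, take $Y_i$ from a sample of $\mathcal N(0,Q)$. For $i\ge T$, take $Y_i$ from an independent run of Algorithm 2 on the zero stream with budget $1$.
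4. At time $i$, output $x_i^*=Y_i/(1-p)$.

**Space and time complexity.** In real arithmetic, Algorithms 2 and 3 use $O(d)$ memory and $O(d)$ operations per item. For Algorithm 3, Eq. (4) allows $L_t(\pm N)$ to be updated from the last two items.

## 5 THEORETICAL ANALYSIS

### 5.1 Main Results

**Theorem 5.1.** *For all $d,l\ge1$, $0<C<1/2$ and $\epsilon>0$, Algorithm 2 is online, unbiased and $\epsilon$-LDP. For every $x\in K$ and every $i$,*

$$\mathbb E\|x_i^*-x_i\|^2=\frac{k}{4m^2}.$$

To describe the optimal error, let $s_*$ be the unique solution of $dJ(s_*)=m^2/2$, and put $V_*=V(s_*)$. We show below that, when $Cl=\Omega(1)$,

$$V_*=\begin{cases}\Theta(C/r),&r\le C,\\ \Theta(C^2/r^2),&C\le r\le1,\\ \Theta(C^2e^{-r}),&r\ge1.\end{cases}\tag{9}$$

**Theorem 5.2.** *Consider any sequence of parameters $(d,l,C,\epsilon,\delta)$ with $Cl=\Omega(1)$ and $\epsilon=o(n^{3/2})$.*

*(a) If $Cn/\ln(2l)\to\infty$, then Algorithm 2, or Algorithm 3 with suitable $s$ and $p$, is an online, unbiased $\epsilon$-LDP mechanism with $\mathrm{Err}\le(1+o(1))V_*$.*

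*(b) If $d/\ln(2l)\to\infty$ and $\delta=o(\min\{1,r\})$, then every unbiased $(\epsilon,\delta)$-LDP mechanism, online or offline, has $\mathrm{Err}\ge(1-o(1))V_*$.*

The hypotheses of (b) imply those of (a), and they allow any fixed $l$ and $C$. Part (a) also covers long scalar streams.

**Corollary 5.3.** *Assume the hypotheses of Theorem 5.2(b), and also $Cl\to\infty$ and $\epsilon=O(n)$. Then the infimum of $\overline{\mathrm{Err}}$ over unbiased $(\epsilon,\delta)$-LDP mechanisms is given by (2), both online and offline.*

In every dimension, the lower bound holds up to a constant factor.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Let $Cl\ge1$, $\epsilon\le n^{3/2}$ and $\delta\le\min\{1/4,r\}$. Then every $(\epsilon,\delta)$-LDP mechanism has $\overline{\mathrm{Err}}\ge c\min\{1,V_*\}$, and every unbiased one has $\overline{\mathrm{Err}}\ge cV_*$.*

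The zero output has error at most $1/4$. So wherever Theorems 5.2(a) and 5.4 both apply, the optimum with bias allowed is $\Theta(\min\{1,V_*\})$.

### 5.2 Proof of Theorem 5.1

Call a covariance matrix $S$ *tight* if $dS_{ii}=1/4$ and $dS_{i,i+1}=(1-2C^2)/4$ for all $i$. For $X\sim\mathcal N(0,S)$, this means that $\mathbb E\|X_i\|^2=1/4$ and $\mathbb E\|X_i-X_{i-1}\|^2=C^2$. One example is $\Gamma_{1-2C^2}/(4d)$.

**Lemma 5.5.** *If $x$ is an admissible stream of length $t$, $S$ is tight, and $0<\rho<1$, then*

$$x^\top\Gamma_\rho^{-1}x\le d\operatorname{tr}(\Gamma_\rho^{-1}S)=\frac14+(t-1)\frac{1+\rho^2-2\rho(1-2C^2)}{4(1-\rho^2)}.$$

*Proof.* The middle expression is $\mathbb E[X^\top\Gamma_\rho^{-1}X]$. The inequality follows term by term from (5), and the equality follows from (4). ∎

By (6), for the value of $\rho$ in Algorithm 2 and $t=l$, this bound equals $(1+\theta(l-1))/4=\sigma_1^2$. Hence

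$$\sum_i\|y_i\|^2=x^\top\Gamma_\rho^{-1}x/\sigma_1^2\le1,$$

and Lemma 4.1 gives privacy. The errors $e_i=x_i^*-x_i$ satisfy

$$e_i=\rho e_{i-1}+\frac{\sigma_i}{m}(z_i-my_i),\qquad e_0=0.$$

The vectors $z_i-my_i$ are centered and uncorrelated, with covariance $I_d$. By induction, $\mathbb Ee_i=0$ and $\mathbb E\|e_i\|^2=d\sigma_1^2/m^2=k/(4m^2)$. ∎

### 5.3 Proof of Theorem 5.2(a)

We begin with estimates for $V_*$. The function $V(s)$ is decreasing, $s^2V(s)$ is increasing, and $V(s)=\Theta(\min\{s^{-1},s^{-2}\})$.

**Lemma 5.6.** *Let $R$ and $R_0$ be evaluated at $s_*$.*

*(i) If $m^2/k\to0$, then $V_*\sim k/(4m^2)$.*

*(ii) We have $R_0\le R+\ln(1/\theta)$ and*

$$R\le\frac r2\le R+\frac{\min\{R,1\}}{\theta l}.$$

*Proof.* By concavity, $\theta\operatorname{arsinh}s\le\operatorname{arsinh}(\theta s)\le\theta s$. Therefore $\operatorname{arsinh}s_*\le m^2/(2k)\le s_*$. This gives (i), because $V(s)\sim1/(8s)$ as $s\to0$.

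The same concavity gives $R\le R_0\le R/\theta$. Since $\sinh(R+y)\ge e^y\sinh R$ for $y\ge0$, we also have $R_0\le R+\ln(1/\theta)$. Thus $0\le R_0-R\le\min\{R,1\}/\theta$. Now use $r/2=R+(R_0-R)/l$. ∎

When $Cl=\Omega(1)$, part (ii) gives

$$\min\{R,1\}=\Theta(\min\{r,1\}),\qquad s_*=\Theta\bigl(\sinh(r/2)/C\bigr),\tag{10}$$

which proves (9). When $Cl\to\infty$, it gives $s_*\sim\sinh(r/2)/\theta$, so that $V_*$ has the form (2).

**Choice of the covariances.** The next lemma underlies both the upper and the lower bound.

**Lemma 5.7.** *For every $s>0$, the numbers in (8) satisfy $0<b<a<1$. At any length $t$, put $S=Q-\Sigma$ and $\Lambda=\Sigma^{-1}-Q^{-1}$. Then:*

*(i) $\frac12\ln(\det Q/\det\Sigma)=R_0+(t-1)R$.*

*(ii) $\Lambda$ is diagonal, and $V\Lambda_{ii}\ge d(1-e^{-2R})/2$ for all $i$. For $t\ge3$, its interior entries are equal, and the ratio of either end entry to an interior entry lies in $[1,(1-e^{-2R})^{-1}]$.*

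*(iii) $S$ is positive definite and tight.*

*Proof.* Eq. (7) gives $64VW=s^{-2}$ and $W/V=e^{2R_0}$. Hence

$$16(W-e^{2R}V)(W-e^{-2R}V)=1-64VW\sinh^2R=1-\theta^2=(1-2C^2)^2.$$

It follows that $a^2=(W-e^{2R}V)/(W-e^{-2R}V)\in(0,1)$. Rearranging,

$$W(1-a^2)=e^{2R}V(1-b^2).\tag{11}$$

Together with $W/V=e^{2R_0}$, this proves (i).

Eq. (11) can also be written as $W(1-a^2)/a=V(1-b^2)/b$. So the cross terms cancel when we apply (4) to $\Sigma^{-1}-Q^{-1}$, leaving

$$\frac Vd\,x^\top\Lambda x=(1-e^{-2R_0})\|x_1\|^2+\omega\sum_{i=2}^t\bigl(\|x_i\|^2-ab\|x_{i-1}\|^2\bigr),\qquad\omega=\frac{1-e^{-2R}}{1-b^2}.$$

For $t=1$, claim (ii) follows from $R_0\ge R$. For $t\ge2$, the last coefficient is $\omega$ and the interior coefficients are $(1-ab)\omega$. The first coefficient equals the last, since $Q$ and $\Sigma$ are invariant under time reversal. Now (ii) follows from $1-ab\ge(1-b^2)/2$ and $ab\le e^{-2R}$.

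Finally, $\Lambda\succ0$ implies $S\succ0$. Also $W-V=1/4$ and $Wa-Vb=(1-2C^2)/4$, which proves (iii). ∎

**Lemma 5.8.** *Algorithm 3 is online and unbiased, and*

$$\mathrm{Err}\le\frac{V+p(V+5n)}{(1-p)^2}.$$

*It is $\epsilon$-LDP whenever $\epsilon\ge h+\ln\bigl(e(l+1)/p\bigr)$.*

*Proof.* Whether $i<T$ is known at time $i$, so the algorithm is online.

*Privacy.* Let $\Pi_j$ be the law of $Y$ in the decoy mode given $T=j+1$, and let $\Pi=\frac1{l+1}\sum_{j=0}^l\Pi_j$. In the real mode, $T=j+1$ implies $L_j(N)\le h$. The sequence $F$ is $1$-LDP and independent of $N$. Thus, in the real mode,

$$\Pr[Y\in O,\ T=j+1]\le\Pr\bigl[(x_{\le j}+N_{\le j},F_{>j})\in O,\ L_j(N)\le h\bigr]\le e^{h+1}\Pi_j(O).$$

Summing over $j$, the real-mode law is at most $(l+1)e^{h+1}\Pi\le pe^\epsilon\Pi$. For every input, the overall law of $Y$ therefore lies between $p\Pi$ and $p\bigl(1+(1-p)e^\epsilon\bigr)\Pi$. The latter is at most $pe^\epsilon\Pi$, because $pe^\epsilon\ge1$.

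*Unbiasedness.* In the real mode, $T$ is unchanged when $N$ is replaced by $-N$, so $\mathbb E[N_i\mathbf 1_{i<T}]=0$. Also, $F_i$ has mean $x_i$ and is independent of $T$. Hence $Y_i$ has mean $x_i$ in the real mode. It has mean $0$ in the decoy mode, so $\mathbb Ex_i^*=x_i$.

*Probability of switching.* Fix $t$, and restrict all vectors and matrices to the first $t$ items. Let $\lambda_j\in(0,1)$ be the eigenvalues of $I-\Sigma^{1/2}Q^{-1}\Sigma^{1/2}$ on $\mathbb R^{dt}$. Write $g=\Sigma^{-1/2}N$ and $w=\Sigma^{1/2}Q^{-1}x$ in an orthonormal eigenbasis. Then $g$ is standard Gaussian, and

$$L_t(N)=-\frac12\sum_j\ln(1-\lambda_j)-\frac12\sum_j\lambda_jg_j^2+\langle w,g\rangle+\frac12x^\top Q^{-1}x .$$

The first term is at most $H$ by Lemma 5.7(i). Moreover, $\Sigma\preceq Q$ and Lemma 5.5 give

$$\|w\|^2\le x^\top Q^{-1}x\le d\operatorname{tr}(Q^{-1}S)=\sum_j\lambda_j .$$

Using $-\ln(1-\lambda)-\lambda\ge\lambda^2/2$, we conclude that

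$$\frac14\sum_j\lambda_j^2+\frac12\|w\|^2\le\mathbb EL_t\le H.$$

For $\beta\ge0$, Gaussian integration now gives

$$\ln\mathbb Ee^{\beta(L_t-\mathbb EL_t)}=\sum_j\left(\frac{\beta\lambda_j-\ln(1+\beta\lambda_j)}2+\frac{\beta^2w_j^2}{2(1+\beta\lambda_j)}\right)\le\beta^2H .$$

By Chernoff's bound, $\Pr[L_t(N)>h]\le e^{-(h-H)^2/(4H)}=p/(2l)$. A union bound over $t$ and both signs shows that $\Pr[T\le l]\le p$ in the real mode.

*Error.* Lemma 2.2 gives $m(1)^2\ge1/8$, so Algorithm 2 with budget $1$ has error at most $2n$. Therefore

$$\mathbb E\|Y_i-x_i\|^2\le V+2np+p\bigl(\tfrac14+\max\{W,2n\}\bigr)\le V+p(V+5n).$$

The total variance of $Y_i$ is no larger. Dividing by $(1-p)^2$ completes the proof. ∎

**Completing the proof.** Every subsequence of the parameters has a further subsequence on which either $m^2/k\to0$ or $m^2=\Omega(k)$. It suffices to treat these two cases. In the first, Theorem 5.1 and Lemma 5.6(i) give the claim.

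In the second, note that $k\ge\max\{d,Cn\}$ and $Cn\gg\ln(2l)$ imply $k\gg\ln(2n)$. So $m^2\sim2\epsilon\gg\ln(2n)$. Fix $\eta\in(0,1/2)$, and run Algorithm 3 with

$$s=(1-\eta)s_*,\qquad p=\eta\min\{1,V_*\}/n .$$

Since $V(s)\le(1-\eta)^{-2}V_*$, Lemma 5.8 gives $\mathrm{Err}\le(1+O(\eta))V_*$.

It remains to check the privacy condition. Let $R$ and $R_0$ be evaluated at $s_*$. By concavity of $J$ and by (10),

$$\epsilon-H\ge d\bigl(J(s_*)-J(s)\bigr)\ge\eta\,ds_*J'(s_*)\ge\eta\,n\tanh R=\Omega(\eta\min\{\epsilon,n\}).$$

Put $\ell=\ln(e(l+1)/p)$. We have $1/(4V_*)=e^{2R_0}-1$, and Lemma 5.6(ii) gives $R_0\le\epsilon/n+\ln l+O(1)$. Thus $\ell=O(\ln(2n)+\epsilon/n)$.

The privacy condition holds if $\epsilon-H\ge2\sqrt{\epsilon\ell}+\ell$. When $\epsilon\le n$, the right side is $o(\epsilon)$, because $\epsilon\gg\ln(2n)$. When $\epsilon>n$, it is $o(n)$, because $\epsilon=o(n^{3/2})$. So the condition eventually holds. Since $\eta$ is arbitrary, part (a) follows. ∎

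### 5.4 Proof of Theorem 5.2(b) and Corollary 5.3

We first bound the correlation between a Gaussian input and a private output.

**Lemma 5.9.** *Let $G$ be standard Gaussian in $\mathbb R^{n'}$. Let $Z\in\mathbb R^{n'}$ be the output of an $(\epsilon,\delta)$-LDP mechanism on input $G$, with $\mathbb E\|Z\|^2<\infty$. Then*

$$\mathbb E\langle G,Z\rangle\le\bigl(m+3\sqrt{\delta n'}\bigr)\sqrt{\mathbb E\|Z\|^2}.$$

*Proof.* By rounding $Z$ to finer and finer grids, we may assume that it takes countably many values. Let $\pi_g(z)$ be its mass function on input $g$. Put $\Delta_{g,g'}(z)=(\pi_g(z)-e^\epsilon\pi_{g'}(z))_+$. Then $\Delta_{g,g'}\le\pi_g$, and privacy gives $\sum_z\Delta_{g,g'}(z)\le\delta$.

Let $\kappa=\mathbb E(m-\xi)_+$. By (3), $\kappa=e^\epsilon\,\mathbb E(\xi-m)_+$. Let $G'$ be an independent copy of $G$. For $z\ne0$, put $\xi_z=\langle G,z\rangle/\|z\|$ and $\xi_z'=\langle G',z\rangle/\|z\|$. Independence gives the identity

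$$\kappa\,\mathbb E\bigl[\pi_G(z)(\xi_z-m)\bigr]=\mathbb E\bigl[(\pi_G(z)-e^\epsilon\pi_{G'}(z))\,(\xi_z-m)_+\,(m-\xi_z')_+\bigr].$$

Multiply by $\|z\|$, sum over $z\neq0$, and use $(\xi_z-m)_+\le\|G\|$. By Cauchy–Schwarz,

$$\begin{aligned}\kappa\bigl(\mathbb E\langle G,Z\rangle-m\,\mathbb E\|Z\|\bigr)&\le\mathbb E\sum_{z\ne0}\Delta_{G,G'}(z)\,\|z\|\,(m-\xi_z')_+\,\|G\|\\&\le\sqrt{(1+m^2)\,\mathbb E\|Z\|^2}\,\sqrt{\delta n'} .\end{aligned}$$

Finally, $\kappa\ge\max\{m,\phi(0)\}$, so $(1+m^2)/\kappa^2\le2\pi+1<9$. ∎

**A Gaussian input.** Suppose that (b) fails. Then, for some fixed $\gamma\in(0,1)$ and along a subsequence, there are unbiased $(\epsilon,\delta)$-LDP mechanisms $\mathcal M$ with $\mathrm{Err}(\mathcal M)\le\gamma^4V_*$.

Let $X\sim\mathcal N(0,S)$ for a tight $S$ chosen below, and let $\mathcal E=\{\gamma X\in K\}$. Each of $4\|X_i\|^2$ and $\|X_i-X_{i-1}\|^2/C^2$ is distributed as $\chi_d^2/d$. Hence $\Pr[\mathcal E^c]\le2le^{-c_\gamma d}=o(1)$, where $c_\gamma>0$ depends only on $\gamma$. Define

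$$Z=\gamma^{-1}\mathcal M(\gamma X\mathbf 1_{\mathcal E}).$$

This is an $(\epsilon,\delta)$-LDP mechanism on all of $\mathbb R^n$, and

$$\mathbb E[Z\mid X]=X\mathbf 1_{\mathcal E},\qquad\mathbb E\bigl[\|Z_i-X_i\mathbf 1_{\mathcal E}\|^2\mid X\bigr]\le\gamma^2V_*.\tag{12}$$

We also use the following fact. A positive semidefinite quadratic form $\mathsf q$ in a centered Gaussian vector satisfies $\mathbb E\mathsf q^2\le3(\mathbb E\mathsf q)^2$. So, by Cauchy–Schwarz,

$$\mathbb E[\mathsf q\mathbf 1_{\mathcal A}]=(1-o(1))\,\mathbb E\mathsf q\quad\text{whenever }\Pr[\mathcal A]\to1.\tag{13}$$

We again pass to a subsequence of one of two kinds.

**Case 1: $m^2/k\to0$.** Let $\rho$ be as in Algorithm 2, and let $\mathbf e_1,\dots,\mathbf e_l$ be the standard basis of $\mathbb R^l$. Put

$$D=\theta I+\frac{1-\theta}2\bigl(\mathbf e_1\mathbf e_1^\top+\mathbf e_l\mathbf e_l^\top\bigr),\qquad X=\frac1{2\sqrt d}\,\Gamma_\rho D^{1/2}G,$$

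with $G$ standard Gaussian in $\mathbb R^n$. Note that $\operatorname{tr}D=k/d$. Since $\theta\sum_{j\ge1}\rho^{2j}=(1-\theta)/2$,

$$(\Gamma_\rho D\Gamma_\rho)_{ij}=\theta\sum_{t\in\mathbb Z}\rho^{|i-t|+|j-t|}.$$

By (6), this equals $\theta(1+\rho^2)/(1-\rho^2)=1$ for $j=i$, and $2\theta\rho/(1-\rho^2)=1-2C^2$ for $j=i+1$. So $X$ has a tight covariance.

The quadratic form $\langle G,D^{1/2}X\rangle$ is positive semidefinite, with mean $k/(2\sqrt d)$. Apply Lemma 5.9 to $D^{1/2}Z$, and use (12), (13) and $\delta n=o(m^2)$:

$$(1-o(1))\frac k{2\sqrt d}=\mathbb E\langle G,D^{1/2}Z\rangle\le(1+o(1))\,m\sqrt{\frac kd\Bigl(\gamma^2V_*+\frac14\Bigr)} .$$

Thus $\gamma^2V_*+1/4\ge(1-o(1))k/(4m^2)$. This contradicts $V_*\sim k/(4m^2)\to\infty$.

**Case 2: $m^2=\Omega(k)$.** Here $\epsilon\to\infty$ and $m^2\sim2\epsilon$. Take $Q,\Sigma,S,\Lambda$ from Lemma 5.7 at $s=s_*$ and $t=l$. By that lemma and (10),

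$$\tau:=V_*\operatorname{tr}\Lambda=\Omega(n\min\{r,1\})=\Omega(\min\{\epsilon,n\}).\tag{14}$$

In particular, $\delta n=o(\tau)$. Define

$$\iota(x,z)=\ln\frac{\phi_\Sigma(z-x)}{\phi_Q(z)}.$$

Since $S+\Sigma=Q$, we have $\mathbb Ee^{\iota(X,z)}=1$ for every fixed $z$.

Let $P_x$ be the law of $Z$ on input $x$. By privacy, the measure $\min\{P_x,e^\epsilon P_0\}$ has mass at least $1-\delta$. On an enlarged probability space, there is therefore an event $\mathcal B$ such that

$$\Pr[\mathcal B\mid X]\le\delta,\qquad\Pr[Z\in O,\ \mathcal B^c\mid X]\le e^\epsilon P_0(O)\quad\text{for all }O.$$

Put $\mathcal G=\mathcal E\setminus\mathcal B$. Then $\Pr[\mathcal G]\to1$ and $\mathbb E[e^{\iota(X,Z)}\mathbf 1_{\mathcal G}]\le e^\epsilon$. Jensen's inequality gives

$$\mathbb E[\iota(X,Z)\mid\mathcal G]\le\epsilon+o(1).\tag{15}$$

On the other hand, write $U=Z-X$. Lemma 5.7(i) and the definition of $s_*$ give

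$$\iota(X,Z)=\frac{m^2}2+\frac12X^\top Q^{-1}X-\frac12U^\top\Lambda U+X^\top Q^{-1}U .$$

We estimate the last three terms on $\mathcal G$, using the identity $Q^{-1}S=\Lambda\Sigma$.

- We have $\mathbb E[X^\top Q^{-1}X]=d\operatorname{tr}(\Lambda\Sigma)=\tau$. By (13), $\mathbb E[X^\top Q^{-1}X\,\mathbf 1_{\mathcal G}]=(1-o(1))\tau$.
- Since $\Lambda$ is diagonal and positive, (12) gives $\mathbb E[U^\top\Lambda U\,\mathbf 1_{\mathcal E}]\le\gamma^2\tau$.
- By (12), $\mathbb E[X^\top Q^{-1}U\,\mathbf 1_{\mathcal E}]=0$. Cauchy–Schwarz on $\mathcal E\cap\mathcal B$ then gives
$$\bigl|\mathbb E[X^\top Q^{-1}U\,\mathbf 1_{\mathcal G}]\bigr|^2\le\tau\delta\,d\operatorname{tr}(\Lambda^{-1}Q^{-1}SQ^{-1})=\tau\delta\,d\operatorname{tr}(\Sigma Q^{-1})\le\tau\delta n=o(\tau^2).$$

Hence $\mathbb E[\iota(X,Z)\mid\mathcal G]\ge m^2/2+(1-\gamma^2-o(1))\tau/2$. With (15) and Lemma 2.2, this yields $\tau=O(\ln\epsilon)$. Since $\epsilon\to\infty$ and $\epsilon=o(n^{3/2})$, this contradicts (14). Part (b) follows. ∎

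*Proof of Corollary 5.3.* The upper bound follows from Theorem 5.2(a) and the discussion after (10).

For the lower bound, observe that the preceding proof uses only a weighted average of the item errors on each stream. The weights are the diagonal entries of $D$ in Case 1 and of $\Lambda$ in Case 2. Scale them so that the interior weights are $1$. The two end weights then lie between $1$ and $O(1/C)$. Indeed, they equal $(1+\theta)/(2\theta)$ in Case 1. In Case 2, the bound follows from Lemma 5.7(ii), Eq. (10) and $r=\Omega(k/n)=\Omega(C)$.

Let $j=\lceil\sqrt{l/C}\rceil$ and $l'=l-2j$, so that $jC\to\infty$ and $l'\sim l$. Given $\mathcal M$ for length $l$, build a mechanism for length $l'$ as follows. Repeat the first and last items $j$ extra times, run $\mathcal M$, and average the $j+1$ estimates of each repeated item. This mechanism is unbiased and $(\epsilon,\delta)$-LDP. By convexity, its item errors $E_i$ on any stream satisfy

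$$(j+1)(E_1+E_{l'})+\sum_{1<i<l'}E_i\le l\,\overline{\mathrm{Err}}(\mathcal M).$$

Its weighted average error is thus eventually at most $(l/l')\,\overline{\mathrm{Err}}(\mathcal M)$. Apply the lower bound at length $l'$. Since $r=O(1)$, replacing $l$ by $l'$ changes (2) only by a factor $1+o(1)$. ∎

### 5.5 Proof of Theorem 5.4

Let $A=\overline{\mathrm{Err}}(\mathcal M)$, which we may assume finite. All implicit constants in this subsection are absolute.

**Case 1: $r\le1/288$.** Let $w=\lfloor\min\{1/C,1/(288r)\}\rfloor$, so that $1\le w\le l$. Take $j=\lfloor l/w\rfloor\ge l/(2w)$ consecutive blocks of $w$ timestamps. Put $n'=dj$. Then $n'\ge n/(2w)\ge144m^2$.

Let $G$ be standard Gaussian in $(\mathbb R^d)^j$, and let $U$ be its vector of signs. At position $t$ of block $i$, give the stream $X$ the value $\psi_tU_i/\sqrt d$, where

$$\psi_t=\frac C2\min\{t,\,w+1-t\}.$$

Set any remaining items to zero. Then $X\in K$. The average of the $\psi_t$ is at least $Cw/8$, so $\sum_t\psi_t^2\ge C^2w^3/64$.

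The linear map $U\mapsto X$ multiplies all squared norms by $\sum_t\psi_t^2/d$. Let $\hat U$ be the least-squares estimate of $U$ from $\mathcal M(X)$. Then

$$\beta^2:=\frac{\mathbb E\|\hat U-U\|^2}{n'}\le\frac{lA}{j\sum_t\psi_t^2}\le\frac{128A}{C^2w^2}.\tag{16}$$

Since $\delta n'\le m^2$, Lemma 5.9 gives

$$\mathbb E\langle G,\hat U\rangle\le4m\sqrt{n'}\,(1+\beta)\le\frac{n'(1+\beta)}3 .\tag{17}$$

By Cauchy–Schwarz, the left side is at least $n'(\sqrt{2/\pi}-\beta)$. So $\beta\ge1/3$, and (16) and (9) give

$$A=\Omega(\min\{1,C^2/r^2\})=\Omega(\min\{1,V_*\}).$$

If $\mathcal M$ is unbiased, the left side of (17) equals $n'\sqrt{2/\pi}$. Then $1+\beta\ge\sqrt{n'}/(6m)\ge2$, so $\beta^2\ge n'/(144m^2)\ge1/(288wr)$. Hence

$$A=\Omega(C^2w/r)=\Omega(\min\{C/r,C^2/r^2\})=\Omega(V_*).$$

**Case 2: $r>1/288$.** Let $X$ be uniform on the centered cube in $\mathbb R^n$ of side $C/\sqrt d$, which lies in $K$. A ball of radius $\varrho$ in $\mathbb R^n$ has volume at most $(2\pi e\varrho^2/n)^{n/2}$. Markov's inequality and privacy relative to the zero stream give

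$$\frac12\le\Pr\bigl[\|\mathcal M(X)-X\|^2\le2lA\bigr]\le e^\epsilon\Pr\bigl[\|\mathcal M(0)-X\|^2\le2lA\bigr]+\delta\le e^\epsilon\Bigl(\frac{4\pi eA}{C^2}\Bigr)^{n/2}+\frac14 .$$

Thus $A=\Omega(C^2e^{-2\epsilon/n})$. Lemma 2.2 and $\epsilon\le n^{3/2}$ give $2\epsilon/n\le r+O(1)$. By (10), $V_*=O(C^2e^{-r})$ in this range, so $A=\Omega(V_*)$. ∎

## 6 COMPARISON WITH CGM

This section evaluates the error formulas. We report no experiments on data.

**Every item and every length.** Put $q=(1-2C)^2$. The function $g(l)=(1-q)l/(1-q^l)$ is convex, with $g(1)=1$ and

$$g(2)-g(1)=\frac{1-q}{1+q}\ge2C\ge\theta .$$

The error (1) is therefore at least $dg(l)/\mu^2\ge k/\mu^2$ for every $i\le l$. Its ratio to the error of Algorithm 2 is at least $4m^2/\mu^2$. For fixed $C$ and $i=l\to\infty$, the ratio tends to

$$8\sqrt{\frac{1-C}{1+C}}\cdot\frac{m^2}{\mu^2}.$$

At $(\epsilon,\delta)=(1,10^{-5})$ we have $m\approx0.397$ and $\mu\approx0.268$. Table 1 uses the two stream lengths and normalized differential bounds considered in [4].

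**Table 1: Squared error per user, for $d=1$ and total budget $\epsilon=1$.**

| $l$ | $C$ | CGM, first item ($\delta=10^{-5}$) | CGM, last item ($\delta=10^{-5}$) | Algorithm 2, every item ($\delta=0$) |
|---|---|---|---|---|
| 48 | 0.05 | ≈ 668 | ≈ 127 | ≈ 9.0 |
| 550 | 0.025 | ≈ 7650 | ≈ 746 | ≈ 45 |

**Large $\delta$.** If $\delta$ is so large that $\mu>2m$, one can replace Algorithm 1 by $z_i=(\mu/2)y_i+g_i$, and replace $m$ by $\mu/2$ in Algorithm 2. This is a Gaussian mechanism with sensitivity at most $\mu$ and unit noise. It is $(\epsilon,\delta)$-LDP and has error $k/\mu^2$, which never exceeds (1).

**Large $\epsilon$.** The Gaussian calibration [3] can be written as $\delta=\mathbb E(1-e^{\epsilon-L})_+$ with $L\sim\mathcal N(\mu^2/2,\mu^2)$. If $\mu^2\ge2\epsilon+2$, this is at least $(1-e^{-1})/2>1/4$. So CGM has error $\Omega(Cn/\epsilon)$ for $\epsilon\ge1$ and $\delta\le1/4$. Under the hypotheses of Theorem 5.2(a), our improvement is thus a factor $\Omega(\epsilon/(Cn))$ for $Cn\le\epsilon\le n$, and it grows exponentially in $\epsilon/n$ beyond that range.

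## 7 RELATED WORK

The problem and the use of temporally correlated noise for it are due to Bao et al. [4]. Their technical report discusses optimality within a family of noise-reuse rules. Our lower bounds place no restriction on the form of the noise.

Locally private mean estimation on Euclidean balls was developed by Duchi, Jordan and Wainwright [9] and by Bhowmick et al. [5], with lower bounds for larger $\epsilon$ by Duchi and Rogers [10]. Asi, Feldman and Talwar [1] proved that PrivUnit is optimal on the sphere, and introduced PrivUnitG. The distribution sampled by Algorithm 1 is theirs.

Reducing a general domain to a ball is the factorization approach of Edmonds, Nikolov and Ullman [11] and of Nikolov and Tang [15]. Once the ellipsoid in Lemma 5.5 is known, an offline version of Theorem 5.1 follows from these ideas. The input distribution in Case 1 of Section 5.4 is in the spirit of the dual characterization in [15].

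Ohrimenko, Wirth and Wu [16] use symmetry to precompute noise and thereby run an offline randomizer online. Their inputs are binary streams with few changes. Algorithm 1 applies the same principle to real vectors, through sequential Gaussian conditioning.

Derpich, Østergaard and Goodwin [6] determined the rate–distortion function of a given Gaussian source when the distortion is uncorrelated with the source. Derpich, Østergaard and Quevedo [7] showed that it can be realized causally. The relation between $Q$ and $\Sigma$ in Lemma 5.7 is a weighted form of the optimality condition for that problem. Here we also identify the least favorable source for $K$, and obtain pure privacy and exact unbiasedness on every stream. Mixing with a fixed distribution to obtain pure privacy is a known device [2, 14], as are volume arguments for lower bounds [12].

Other work on locally private streams assumes a changing population distribution [13], or protects single events or windows of events [8, 17, 18]. Those guarantees concern different models from the one studied here.

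## 8 CONCLUSION

Streams with bounded differences can be collected online and without bias under pure LDP. Under the hypotheses of Theorem 5.2(b), the optimal worst-item error is $(1+o(1))V_*$, and neither knowledge of the future nor a small $\delta$ improves its leading constant.

The leading constant for fixed $d$ remains open, since there our bounds match only up to a constant factor. Our mechanisms also need the number of items covered by the budget to be known in advance. They can be restarted whenever the budget is renewed, but we have not analyzed a single budget with an unknown horizon.

## REFERENCES

[1] H. Asi, V. Feldman, and K. Talwar. 2022. Optimal Algorithms for Mean Estimation under Local Differential Privacy. In *ICML*. arXiv:2205.02466.

[2] V. Balcer and S. Vadhan. 2018. Differential Privacy on Finite Computers. In *ITCS*. arXiv:1709.05396.

[3] B. Balle and Y.-X. Wang. 2018. Improving the Gaussian Mechanism for Differential Privacy: Analytical Calibration and Optimal Denoising. In *ICML*.

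[4] E. Bao, Y. Yang, X. Xiao, and B. Ding. 2021. CGM: An Enhanced Mechanism for Streaming Data Collection with Local Differential Privacy. *PVLDB* 14(11), 2258–2270.

[5] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers. 2018. Protection Against Reconstruction and Its Applications in Private Federated Learning. arXiv:1812.00984.

[6] M. S. Derpich, J. Østergaard, and G. C. Goodwin. 2008. The Quadratic Gaussian Rate-Distortion Function for Source Uncorrelated Distortions. arXiv:0801.1703.

[7] M. S. Derpich, J. Østergaard, and D. E. Quevedo. 2008. Achieving the Quadratic Gaussian Rate-Distortion Function for Source Uncorrelated Distortions. arXiv:0801.1718.

[8] L. Du, Y. Hu, X. Zhou, Y. Cao, P. Cheng, W. Ni, and K. Li. 2026. PLDP-IDS: Personalized Local Differential Privacy for Infinite Data Stream. arXiv:2611.11467.

[9] J. Duchi, M. Jordan, and M. Wainwright. 2018. Minimax Optimal Procedures for Locally Private Estimation. *JASA* 113(521).

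[10] J. Duchi and R. Rogers. 2019. Lower Bounds for Locally Private Estimation via Communication Complexity. In *COLT*.

[11] A. Edmonds, A. Nikolov, and J. Ullman. 2020. The Power of Factorization Mechanisms in Local and Central Differential Privacy. In *STOC*.

[12] M. Hardt and K. Talwar. 2010. On the Geometry of Differential Privacy. In *STOC*.

[13] M. Joseph, A. Roth, J. Ullman, and B. Waggoner. 2018. Local Differential Privacy for Evolving Data. In *NeurIPS*.

[14] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. 2025. Purifying Approximate Differential Privacy with Randomized Post-processing. arXiv:2503.21071.

[15] A. Nikolov and H. Tang. 2024. General Gaussian Noise Mechanisms and Their Optimality for Unbiased Mean Estimation. In *ITCS*. arXiv:2301.13850.

[16] O. Ohrimenko, A. Wirth, and H. Wu. 2022. Randomize the Future: Asymptotically Optimal Locally Private Frequency Estimation Protocol for Longitudinal Data. In *PODS*. arXiv:2112.12279.

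[17] X. Ren et al. 2022. LDP-IDS: Local Differential Privacy for Infinite Data Streams. In *SIGMOD*. arXiv:2204.00526.

[18] T. Wang et al. 2021. Continuous Release of Data Streams under both Centralized and Local Differential Privacy. In *CCS*. arXiv:2005.11753.
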